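# On the best recursive McCormick relaxation of a simple monomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monomial $x_1\cdots x_n$ is commonly relaxed over a box by multiplying two factors at a time and imposing the McCormick inequalities on each product. We ask which grouping of the factors gives the least volume. For $n=3$ and nonnegative bounds, Speakman and Lee showed that one should multiply in increasing order of the ratios of lower to upper bound. We prove: (i) this rule is exactly optimal in every degree if few lower bounds are positive, or if the box is narrow, (ii) it fails on some nonnegative box in every large degree, and (iii) on general boxes, finding an optimal grouping is #P-hard.

## 1 Introduction

Spatial branch-and-bound convexifies a function by breaking it into pieces whose convex hulls are known. A monomial of degree $n$ can be broken into bilinear pieces in $(2n-3)!!$ ways. The resulting formulations all have the same size, but they differ in strength, and a solver or modeler has to choose one. We study this choice, measuring strength by volume.

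For $a<b$ in $\mathbb R^n$, let $C_n(a,b)$ be the convex hull of the graph of $y=x_1\cdots x_n$ over $[a,b]$. A *grouping* is a rooted binary tree $T$ with leaves $1,\dots,n$. We use one letter for a node, its subtree and its set of leaves, and we write $(A,B)$ for the node with children $A$ and $B$.

Node $A$ carries a variable $y_A$, with $y_i=x_i$ at the leaves. Its interval $[a_A,b_A]$ is the range of $\prod_{i\in A}x_i$ on the box. At each node $(A,B)$ we impose the McCormick inequalities [10] for $y_{(A,B)}=y_Ay_B$. Projecting onto $x$ and the root variable gives a polytope $M_T\supseteq C_n(a,b)$. We call $T$ *optimal* if it minimizes $\mathrm{vol}_{n+1}(M_T)$.

A *chain* is a grouping $(\cdots((i_1,i_2),i_3),\dots,i_n)$. On a nonnegative box it is *sorted* if the ratios $a_i/b_i$ are nondecreasing along it. Speakman and Lee [15, Cor. 4.1] proved that a sorted chain is optimal when $n=3$. To our knowledge, no optimal grouping has been identified for $n\ge4$, except where some $M_T$ equals the hull.

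Our starting point is the paper of Lee, Skipper and Speakman [6]. They determine the facets and volume of $C_n(a,b)$ on nonnegative boxes with one positive lower bound. They propose going on to more positive lower bounds, to mixed signs, and to volume comparisons of McCormick relaxations. We address the last question in both of those settings.

In Section 3 we prove that a sorted chain is optimal whenever at most $n/100$ lower bounds are positive, whatever their values. In Section 4 we prove the same for narrow boxes, with a threshold independent of $n$. Section 5 shows that the rule does not extend to all nonnegative boxes. In Section 6 we prove that finding an optimal grouping is #P-hard once mixed signs are allowed. So no polynomial-time rule works on all boxes unless P = NP.

**Related work on groupings.** Every grouping gives the hull on $[0,b]$ [13] and on boxes symmetric about the origin [8]. Groupings of four factors were compared in [1], largely by experiment, and the ranking of [15] was tested computationally in [16]. For mixed signs and $n=3$, [9] gives the volume of the hull and compares groupings numerically. The papers [3, 12, 14] treat many monomials on the unit cube. There the difficulty comes from sharing intermediate products, which plays no role here.

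**Background on volumes.** Volume was proposed as a measure of relaxations in [4]; see [5] for a survey. The last step of our hardness proof follows Dyer and Frieze [2] in recovering a count from piecewise-polynomial volumes of truncated cubes.

**Notation.** Multiplying a variable by a nonzero constant scales all the volumes equally. So we assume that $b_i=1$ and $-1\le a_i<1$. Every node then has an interval $[a_A,1]$, of *width* $\ell_A:=1-a_A$.

For fixed $x$, the values of $y_A$ allowed by the subtree $A$ form an interval $[L_A,U_A]$, its *fiber*. The normalized ends of the fiber are
$$p_A^-:=(L_A-a_A)/\ell_A,\qquad p_A^+:=(U_A-a_A)/\ell_A .$$
We take $x$ uniform in the box, so that the $u_i:=(x_i-a_i)/\ell_i$ are independent and uniform on $[0,1]$. Then
$$\mathrm{vol}_{n+1}(M_T)=\mathrm{gap}(T)\prod_i\ell_i,\qquad \mathrm{gap}(T):=\mathbb E[U_T-L_T].$$
We write $z_+:=\max\{z,0\}$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

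## 2 Recursions

This section collects the facts used in all four proofs. If $a_B\ge0$, the McCormick inequalities give
$$
\begin{aligned}
U_{(A,B)}&=\max_{y\in[L_B,U_B]}\min\{a_BU_A+y-a_B,\ U_A-a_A(1-y)\},\\
L_{(A,B)}&=\min_{y\in[L_B,U_B]}\max\{L_A+y-1,\ a_BL_A+a_A(y-a_B)\}.
\end{aligned}\tag{1}
$$
As functions of $U_A$ and $L_A$ respectively, these have slopes in $[a_B,1]$.

Suppose also that $a_A\ge0$, and put $\chi(p,q):=\min\{p,q\}-pq$. Then
$$
U_{(A,B)}=U_AU_B+\ell_A\ell_B\,\chi(p_A^+,p_B^+),\qquad
L_{(A,B)}=L_AL_B-\ell_A\ell_B\,\chi(p_A^-,1-p_B^-).\tag{2}
$$
Equivalently, the normalized ends are the convex combinations
$$
\begin{aligned}
p^+_{(A,B)}&=\big(a_B\ell_A\,p_A^++a_A\ell_B\,p_B^++\ell_A\ell_B\min\{p_A^+,p_B^+\}\big)/\ell_{(A,B)},\\
p^-_{(A,B)}&=\big(a_B\ell_A\,p_A^-+a_A\ell_B\,p_B^-+\ell_A\ell_B\,(p_A^-+p_B^--1)_+\big)/\ell_{(A,B)}.
\end{aligned}\tag{3}
$$

**Lemma 1.** *Let $i$ be a leaf with $a_i\ge0$, and let $f$ be a polynomial. The mean of $f(U_{(A,i)})$ over $x_i$ is a polynomial in $U_A$ of degree at most $\deg f+1$. The same holds with $L$ in place of $U$. For rational data, this operation can be iterated along a chain in polynomial time.*

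*Proof.* The two affine pieces in (1) meet at $u_i=p_A^+$ for $U$, and at $u_i=1-p_A^-$ for $L$. Integrate on each side. Each step multiplies the coefficient vector by a rational matrix of polynomial size. ∎

Part (a) of the next lemma is the principle behind the exactness results of [8, 13].

**Lemma 2.** *Let $S:=\{i:a_i=-1\}$ or, for a nonnegative box, let $S:=\{i:a_i=0\}$. Assume that $S\neq\emptyset$.*

*(a) Every grouping of $S$, and every grouping $(S,i)$, gives the convex hull of its monomial.*

*(b) If $A$ and $C$ both meet $S$, then replacing $((A,B),C)$ by $((A,C),B)$ does not enlarge $M_T$.*

*(c) Any $T$ can be changed in polynomial time into a grouping $T'$ that has $S$ as a node and satisfies $M_{T'}\subseteq M_T$.*

*Proof.* (a) A single variable takes only two values at the vertices of the box, and so does a product of variables in $S$. Suppose that $A$ and $B$ are of these kinds and that $M_A$ and $M_B$ are hulls. A feasible point for $(A,B)$ yields a random vertex of each of the two boxes and a random corner of $[a_A,1]\times[a_B,1]$, with the prescribed means. The law of a variable with two given values is determined by its mean. So we may draw the corner first, and then draw the two vertices conditionally on their products. This exhibits the point as a member of the hull, and (a) follows by induction.

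(b) The nodes $A$ and $C$ have the same interval as the variables in $S$. By the argument for (a), $((A,C),B)$ describes the hull of the graph of $y_Ay_By_C$.

(c) Call a node *branching* if both children meet $S$. If $S$ is not a node, then (b) applies somewhere with $B\cap S=\emptyset$. That move decreases the number of pairs consisting of a maximal subtree disjoint from $S$ and a branching node above it. ∎

For a node $B$, define
$$w_B:=\sum_{i\in B}\ell_i,\qquad e_B:=\sum_{i,j\in B,\ i<j}\ell_i\ell_j,\qquad q_B:=\frac1{w_B}\sum_{i\in B}\ell_iu_i,$$
$$\omega_B(p):=\tfrac12p^2-\mathbb E(p-q_B)_+\qquad(0\le p\le1).$$
We call $w_B$ the *weight* of $B$. With $w_B':=w_B-\max_{i\in B}\ell_i$, we have $\frac12w_Bw_B'\le e_B\le w_Bw_B'$.

**Lemma 3.** *If $w_B\le\frac12$, then*
$$\ell_B=w_B+O(e_B),\qquad L_B,U_B=\prod_{i\in B}x_i+O(e_B),\qquad p_B^\pm=q_B+O(w_B').$$
*The function $\omega_B$ is nonnegative, symmetric about $\frac12$, nondecreasing on $[0,\frac12]$ and $(w_B'/w_B)$-Lipschitz. Moreover, $\int_0^1\omega_B=e_B/(12w_B^2)$.*

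*Proof.* The sum of $w_Cw_D$ over the nodes $(C,D)$ of $B$ is $e_B$. The estimates follow from this, from (2), and from $\prod x_i=1-\sum(1-x_i)+O(e_B)$.

We have $\omega_B(0)=0$ and $\omega_B'(p)=p-\mathbb P(q_B<p)$. The density of $q_B$ is symmetric and log-concave. So its distribution function is convex on $[0,\frac12]$ and lies below the identity there (compare [11]). The variable $q_B$ is within $w_B'/w_B$ of one of the $u_i$, which gives the Lipschitz bound. Finally, $\int_0^1\omega_B=\frac1{24}-\frac12\mathrm{Var}\,q_B$. ∎

To *dissolve* $B$ at a node $(A,B)$, we number the leaves of $B$ as $1,\dots,h$ with $\ell_1\ge\dots\ge\ell_h$. We then replace $(A,B)$ by $A_h$, where $A_0:=A$ and $A_j:=(A_{j-1},j)$.

## 3 Few positive lower bounds

We begin with the boxes of [6], but we allow the number of positive lower bounds to grow linearly with the degree.

**Theorem 1.** *On a nonnegative box with at most $n/100$ positive lower bounds, every sorted chain is optimal.*

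*Proof.*

**Outline.** Let $k$ lower bounds be positive, and put $m:=n-k$. Lemma 2(a) settles $k\le1$, so assume that $k\ge2$ and $m\ge99k$. By Lemma 2(c), some optimal grouping first forms the node $Z$ of variables with lower bound zero. It then attaches subtrees of the other variables, one at a time. We show that these subtrees are leaves, and then that they are sorted. This suffices because all sorted chains have the same volume.

Put $z_0:=U_Z=\min_{i\in Z}x_i$ and $y_0:=L_Z=(\sum_{i\in Z}x_i-m+1)_+$. For $j\ge1$,
$$\mathbb Ez_0^j=\binom{m+j}{j}^{-1},\qquad \mathbb Ey_0^j=\frac{j!}{(m+j)!},\qquad \mathbb P(y_0>0)=\frac1{m!}.\tag{4}$$
Attaching $B$ to a node with interval $[0,1]$ acts by
$$U\mapsto\min\{U,\ a_BU+U_B-a_B\},\qquad L\mapsto\max\{a_BL,\ L+L_B-1\}.$$
Neither value increases. By (3), $p_B^+\ge\min_{i\in B}u_i$, so $U$ is unchanged if $u_i\ge U$ for all $i\in B$. For a leaf $i$, the maps are
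$$U\mapsto a_iU+\ell_i\min\{U,u_i\},\qquad L\mapsto a_iL+\ell_i(L+u_i-1)_+.\tag{5}$$

**The subtrees are leaves.** Suppose that $B$ has $h\ge2$ leaves and is attached to $A\supseteq Z$. Dissolve it, and put
$$\Theta:=\sum_{i<h}a_i\ell_{i+1}>0 .$$
We use the threshold coupling [7]: draw $s$ uniformly from $[0,1]$, and put each variable at its lower bound if its normalized value is below $s$, and at its upper bound otherwise. The mean of the resulting product lies in the fiber of the hull, and hence in that of any relaxation.

*Gain in $U$.* For $i<h$, consider the event that $u_i<z_0$ while $u_j\ge2z_0$ for all other $j\notin Z$. These events are disjoint. On the $i$th event, no attached subtree other than $B$ changes $U$, and $U_{A_h}=z_0-\ell_i(z_0-u_i)$. The coupling gives
$$U_B-a_B\ge u_i(1-a_B)+(2z_0-u_i)(a_i-a_B).$$
Hence $U_{(A,B)}\ge\min\{z_0,\ U_{A_h}+z_0(a_i-a_B)\}$. Both $\ell_i$ and $a_i-a_B$ are at least $a_i\ell_{i+1}$, so dissolving lowers $U_T$ by at least $a_i\ell_{i+1}(z_0-u_i)$. The expected gain is at least
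$$\Theta\,\mathbb E\big[\tfrac12z_0^2(1-2kz_0)\big].$$

*Loss in $U$.* Put $z:=U_A\le z_0$ and $J:=\{i\in B:u_i<z\}$. Leaves outside $J$ have no effect on $U$ in (5). Treating $y_A=z$ as a variable, the coupling gives
$$U_{(A,B)}\ge\int_0^z\prod_{i\in J:\,u_i<s}a_i\,ds .$$
Build this integral by inserting the indices of $J$ in increasing order. Let $X$ be the integrand just before $j$ is inserted. It equals 1 on an interval $[0,\pi]$ and is at most $a_i$ on $(\pi,z]$, where $i$ is the predecessor of $j$ in $J$. If there is no predecessor, then $\pi=z$.

The insertion changes $\int X$ to $a_j\int X+\ell_j\int_0^{u_j}X$, and
$$\int_0^{u_j}X\ge\min\{\pi,u_j\}\ge\min\Big\{\int X,\ u_j\Big\}-a_iz,$$
with no error term at the first insertion. Comparing with (5) gives
$$U_{A_h}-U_{(A,B)}\le z\sum_{i,j\in J,\ i<j}a_i\ell_j .$$
The value $z$ is independent of the variables in $B$. So the expected loss at the root is at most $k\Theta\,\mathbb Ez_0^3$.

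*Loss in $L$.* Now treat $y_A=L_A$ as a variable. Let $v_j$ be the lower end of the fiber of the hull of $y_Ax_1\cdots x_j$. Then $v_{j-1}$ is the mean of a random vertex product $X\in[0,a_{j-1}]\cup\{1\}$, where $a_0:=0$. Put $x_j$ at its upper bound on an event of probability $u_j$ that overlaps $\{X=1\}$ as little as possible. This gives
$$v_j\le a_jv_{j-1}+\ell_j(v_{j-1}+u_j-1)_++a_{j-1}\ell_j .$$
By (5), $L_{A_h}\ge v_h-\Theta\ge L_{(A,B)}-\Theta$. Both lower values vanish when $y_0=0$, so the expected loss is at most $\Theta/m!$.

Altogether the gap falls by at least
$$\Theta\left[\frac1{(m+1)(m+2)}\Big(1-\frac{12k}{m+3}\Big)-\frac1{m!}\right]>0,$$
which contradicts optimality.

**The leaves are sorted.** For a leaf of width $\ell$, the operators of Lemma 1 for the two maps (5) are
$$P_\ell z^j=z^j-\ell\varphi_j(\ell)z^{j+1},\qquad
Q_\ell z^j=(1-\ell)^jz^j+\big(1-(1-\ell)^j-\ell\varphi_j(\ell)\big)z^{j+1},$$
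where $\varphi_j(\ell):=j\int_0^1(1-s)(1-\ell s)^{j-1}ds$. If the leaves are attached in the order $m+1,\dots,n$, then
$$\mathrm{gap}(T)=\mathbb E\big[(P_{\ell_{m+1}}\cdots P_{\ell_n}z)(z_0)\big]-\mathbb E\big[(Q_{\ell_{m+1}}\cdots Q_{\ell_n}z)(y_0)\big].\tag{6}$$

Suppose that a width $\ell'$ immediately precedes a width $\ell>\ell'$. We have $(P_{\ell'}P_\ell-P_\ell P_{\ell'})z^j=\kappa_jz^{j+2}$, where
$$\kappa_j=\ell\ell'\Big[\varphi_j(\ell)\big(\varphi_{j+1}(\ell')-\varphi_{j+1}(\ell)\big)-\varphi_{j+1}(\ell)\big(\varphi_j(\ell')-\varphi_j(\ell)\big)\Big].$$
In particular, $\kappa_1=\ell\ell'(\ell-\ell')/6>0$. From $0\le\varphi_j\le j/2$ and $0\le-\varphi_j'\le j(j-1)/6$ we obtain
$$|\kappa_j|\le\tfrac12j^2(j+1)\kappa_1\le6^{j-1}\kappa_1 .$$
Each of the other operators $P$ is the identity minus a degree shift with weights in $[0,1]$. Expand by the number $i$ of shifts. By (4), the exchange lowers $\mathbb EU_T$ by at least
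$$\kappa_1\Big(\mathbb Ez_0^3-\sum_{i\ge1}\binom ki6^i\,\mathbb Ez_0^{i+3}\Big)\ge\kappa_1\mathbb Ez_0^3\Big(1-\sum_{i\ge1}\Big(\frac{24k}m\Big)^i\Big)\ge\tfrac23\kappa_1\mathbb Ez_0^3 .$$

For $L$, use the sum of the absolute values of the coefficients as a norm. Each $Q_\ell$ has norm at most 1. In degrees at most $n$, the operator $D_\ell:=(Q_\ell-I)/\ell$ satisfies $\|D_\ell\|\le2n$ and $\|D_\ell-D_{\ell'}\|\le2n^2(\ell-\ell')$. So the commutator
$$[Q_\ell,Q_{\ell'}]=\ell\ell'[D_\ell-D_{\ell'},D_{\ell'}]$$
has norm at most $48n^3\kappa_1$. Our polynomials have no constant term, so $\mathbb EL_T$ changes by at most $48n^3\kappa_1/m!$. Since $m\ge198$ and $n\le2m$, this is less than the gain in $U$. The exchange therefore lowers the gap, a contradiction. ∎

Equations (4) and (6) give the optimal volume explicitly. For $k=1$ they yield
$$\mathrm{gap}(T)=\frac{n!-1+\big((n-1)!-n\big)a_n}{(n+1)!},$$
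which agrees with the hull volume in [6, Thm. 2], as Lemma 2(a) requires.

## 4 Narrow boxes

After sign changes, the next result covers every sufficiently small box around a point with nonzero coordinates. Repeated branching produces such boxes. The widths may have very different orders of magnitude.

**Theorem 2.** *There is an absolute constant $\delta>0$ such that, for every $n\ge2$ and every nonnegative box with $\sum_i(1-a_i/b_i)\le\delta$, the optimal groupings are exactly the sorted chains.*

*Proof.*

**Outline.** We first show that dissolving the lighter child of a node lowers the gap, unless that child is a leaf. We then sort the resulting chain by adjacent exchanges. In both steps, the error must be small relative to the gain.

**Dissolving the lighter child.** Let $(A,B)$ be a node with $\alpha:=w_A\ge\beta:=w_B$, where $B$ has $h\ge2$ leaves. Put $\beta':=w_B'$, $e:=e_B$ and $\beta_j:=\ell_1+\dots+\ell_j$. Also put $\psi(p):=\int_0^1\chi(p,u)\,du=p(1-p)/2$.

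By (2) and Lemma 3, both $U_{(A,B)}$ and $U_{A_h}$ equal
$$U_A\prod_{i\in B}x_i+\ell_A\ell_1\chi(p_A^+,u_1)+O(\alpha\beta').$$
So their difference is $O(\alpha\beta')$ at every $x$. The ancestors transmit it with slopes in $[1-\delta,1]$. Thus the decrease in $\mathbb EU_T$ is $\Delta+O(\delta\alpha\beta')$, where $\Delta:=\mathbb E[U_{(A,B)}-U_{A_h}]$.

Take means in (2), and use $\mathbb E\chi(p,q_B)=\psi(p)+\omega_B(p)$. This gives
$$
\begin{aligned}
\Delta={}&\mathbb EU_A\cdot\mathbb E\Big[U_B-\prod_{i\in B}x_i\Big]+\ell_A\beta\,\mathbb E\omega_B(p_A^+)\\
&+\sum_{j=1}^h\ell_j\Big[\ell_A\mathbb E\psi(p_A^+)-\ell_{A_{j-1}}\mathbb E\psi(p^+_{A_{j-1}})\Big]+O(\alpha^2\beta').
\end{aligned}
$$
We bound the three terms from below, each up to an error $O(\alpha^2\beta')$.

*First term.* The function $\chi$ is concave in each argument. So at every node $(C,D)$ of $B$, Jensen's inequality gives $\mathbb E\chi(q_C,q_D)\ge\iint\chi=\frac1{12}$. By (2) and Lemma 3, that node contributes at least $w_Cw_D(\frac1{12}-O(\alpha))$. Summing over the nodes gives $e/12$.

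*Second term.* By the Lipschitz bound in Lemma 3, we may replace it by $\alpha\beta\,\mathbb E\omega_B(q_A)$. Both $\omega_B$ and the density of $q_A$ are symmetric, and both are nondecreasing on $[0,\frac12]$. Chebyshev's integral inequality gives $\mathbb E\omega_B(q_A)\ge\int_0^1\omega_B$. So the term is at least $e\alpha/(12\beta)$.

*Third term.* The summand $j=1$ vanishes. In the others we may replace widths by weights and $p^+$ by $q$. Put $V:=\mathrm{Var}\,q_A\le\frac1{12}$. We have $\mathbb E\psi(q_C)=\frac18-\frac12\mathrm{Var}\,q_C$ for every node $C$, and $\mathrm{Var}\,q_{A_{j-1}}\ge\alpha^2V/(\alpha+\beta_{j-1})^2$. So the $j$th bracket is at least
$$-\frac{\beta_{j-1}}8-\frac V2\cdot\frac{\alpha\beta_{j-1}}{\alpha+\beta_{j-1}}\ \ge\ -\frac{\beta_{j-1}}6+\frac{\beta_{j-1}^2}{48\alpha}.$$
Now $\sum_{j\ge2}\ell_j\beta_{j-1}=e$, and Cauchy–Schwarz gives $\sum_{j\ge2}\ell_j\beta_{j-1}^2\ge e^2/\beta'\ge e\beta/2$.

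The three bounds add up to
$$e\left[\frac1{12}\Big(\frac\alpha\beta-1\Big)+\frac\beta{96\alpha}\right]\ge\frac{e\alpha}{96\beta}\ge\frac{\alpha\beta'}{192}.$$
Thus $\mathbb EU_T$ falls by at least $(\frac1{192}-O(\delta))\alpha\beta'$.

The recursion (2) for $L$ differs only in the sign of the correction and in the reflection of the second argument of $\chi$. Every $q_C$ has the same law as $1-q_C$, so the same calculation shows that $\mathbb EL_T$ rises by at least this amount.

For small $\delta$, an optimal grouping is therefore a chain. If we list the wider of its first two leaves first, each later leaf weighs at most as much as all its predecessors together. Fix such a chain.

**Smoothness along the chain.** For a node $C$ of the chain, let $f_C(z)$ be the mean of $U_T$ when $U_C$ is set to $z$. By (1), $1-\delta\le f_C'\le1$.

Let $C':=(C,i)$, and let $z'$ be the next value of $U$. Its slope in $z$ is $a_i$ on one side of the breakpoint in $u_i$, and 1 on the other. The breakpoint moves at speed $1/\ell_C$. The value $z^*$ of $z'$ there is affine in $z$, with slope $O(1)$ because $\ell_i\le2\ell_C$. Differentiating gives, for $j\le4$,
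$$f_C^{(j)}(z)=\mathbb E\big[(\partial z'/\partial z)^jf_{C'}^{(j)}(z')\big]+c_jf_{C'}^{(j-1)}(z^*),$$
where $c_1=0$ and $c_j=O(\ell_i/\ell_C)$.

Widths of nodes increase toward the root, so summing gives $|f_C^{(j)}|=O((\delta/\ell_C)^{j-1})$. Hence the normalized function
$$\phi(p):=\big(f_C(a_C+\ell_Cp)-f_C(a_C)\big)/\ell_C$$
satisfies
$$\|\phi-\mathrm{id}\|_{C^4[0,1]}=O(\delta).\tag{7}$$
The same argument applies to $L$.

**Adjacent exchange.** Suppose that a node $A$ of width $\lambda$ is followed by leaves of widths $\lambda t$ and $\lambda s$, in this order, with $t<s$. The weight condition gives $s\le3$.

Start from $p_A^+=p$. Let $K_\phi(\lambda,s,t,p)$ be the mean of $\phi(p^+)$ after these two leaves, minus the same mean for the opposite order. The coefficients in (3) extend smoothly to $(\lambda,s,t)\in[0,\frac13]\times[0,3]^2$. Split each integral at its breakpoint and rescale the pieces to $[0,1]$. This shows that $\|K_\phi\|_{C^4}=O(\|\phi\|_{C^4})$.

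The function $K_\phi$ vanishes when $s=0$, $t=0$ or $s=t$. It also vanishes when $\lambda=0$, since (3) is then a weighted average of its two inputs. Dividing successively by these four factors gives
$$|K_\phi|=O\big(\|\phi\|_{C^4}\,\lambda st|s-t|\big).\tag{8}$$

For $\phi=\mathrm{id}$, the quotient of $K_\phi$ by $\lambda st(s-t)$ is smooth. By (2), the mean excess of $U$ over $U_A$ times the two leaves is, to leading order, $\lambda^2$ times
$$t\psi(p)+(1+t)s\,\mathbb E\psi\Big(\frac{p+tu}{1+t}\Big)=\sigma(s,t,p)+\frac{st}{2(1+t)}\Big(\big(p-\tfrac12\big)^2+\tfrac1{12}\Big),$$
where $u$ is uniform and $\sigma$ is symmetric in $s,t$. Therefore
$$K_{\mathrm{id}}=\lambda st(s-t)\left[\frac{(p-\frac12)^2+\frac1{12}}{2(1+s)(1+t)(1+s+t)}+O(\lambda)\right].$$
Apply (8) to $\phi-\mathrm{id}$ and use (7). For small $\delta$, we get $K_\phi>0$ for every $p$, so the exchange lowers $\mathbb EU_T$. For $L$, the leading term has the opposite sign, so the exchange raises $\mathbb EL_T$. This contradicts optimality, and the chain is sorted. ∎

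## 5 A counterexample

Theorems 1 and 2, together with the case $n=3$, suggest that sorting is optimal on every nonnegative box. This is false.

**Theorem 3.** *Let $b=(1,\dots,1)$ and $a=(0,\frac1n,\frac{10}n,\dots,\frac{10}n)$. For all large $n$, the chain $1,3,2,4,\dots,n$ has smaller volume than the sorted chain.*

*Proof.* For both chains, $0\le L_T\le\prod x_i$, whose mean is exponentially small. So only $U$ matters.

Put $r:=10/n$. Let $f(z)$ be the mean final value when the last $n-3$ leaves act on $z$ by the first map in (5). Then $f'(z)=\mathbb E\,r^\nu$, where $\nu$ counts the steps at which $u_i$ is below the current value. Hence
$$f'(z)=(1-z)^{n-3}+g(z),\qquad 0\le g(z)\le r\,\mathbb P(\nu\le1)+r^2 .$$
Every record low of the sequence $u_4,u_5,\dots$ that lies below $z$ contributes to $\nu$. Therefore $g/r$ is bounded, and it tends to 0 uniformly on $[c,1]$ for each $c>0$.

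Let $z$ and $z'$ be the values after three leaves in the sorted chain and in the other chain. Both lie in $[\mu,\mu+2r]$, where $\mu:=\min\{u_1,u_2,u_3\}$. By dominated convergence, $\mathbb E\int_{z'}^zg=o(n^{-2})$. Thus
$$\mathbb Ef(z)-\mathbb Ef(z')=\frac{\mathbb E(1-z')^{n-2}-\mathbb E(1-z)^{n-2}}{n-2}+o(n^{-2}).$$

Suppose that the second and third factors have lower bounds $\alpha/n$ and $\beta/n$. Split according to which of the three $u_i$ is smallest, and write that one as $v/n$. Then $nz$ tends to $v$, $v+\alpha u_1$ or $v+\beta\min\{u_1,u_2\}$, respectively. Dominated convergence, with bound $e^{-v/2}$, gives
$$n\,\mathbb E(1-z)^{n-2}\to1+\mathbb Ee^{-\alpha u_1}+\mathbb Ee^{-\beta\min\{u_1,u_2\}} .$$

Put $D(\alpha):=\int_0^1(1-2p)e^{-\alpha p}dp$. Then $n^2$ times the difference of the two gaps tends to $D(1)-D(10)$. This is positive, because $D(1)=3/e-1>\frac1{10}>D(10)$. ∎

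By continuity, $a_1$ can be made positive.

## 6 Hardness

We now allow mixed signs. Bounds are rational numbers written in binary.

**Theorem 4.** *Finding an optimal grouping is #P-hard under polynomial-time Turing reductions. This holds even if only four of the intervals contain negative numbers.*

*Proof.*

**Outline.** We use five wide variables and many narrow ones. A first-order calculation shows that an optimal grouping puts each narrow variable in one of two places. Its gap is then a computable quantity plus a small term that encodes subset sums. An oracle returns only a grouping, so we use it to locate a box at which the optimal grouping changes. Equating the two gaps there reveals the small term.

**The instances.** Let $c_i$, $i\in I_0$, be positive integers, where $I_0$ is disjoint from $\{1,\dots,5\}$. Put $K:=1+\sum c_i$, and fix a rational $\theta\in(0,K]$. Let $\tau>0$ be rational, with $\tau K^2$ below a sufficiently small absolute constant, and put $\varepsilon:=\tau K$.

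For nonempty $I\subseteq I_0$ and $\ell\in[\frac14,1]$, put $\eta:=\tau\theta/\ell$ and $\rho:=1-2\eta$. The box is
$$x_1,x_2,x_3\in[-1,1],\qquad x_4\in[-\rho,1],\qquad x_5\in[1-\ell,1],\qquad x_i\in[1-\tau c_i,1]\quad(i\in I).$$
Changing the sign of $x_1$ shows that $\mathrm{gap}(T)=2\,\mathbb EU_T$ for every $T$.

By Lemma 2(c), we may convert each answer of the oracle into an optimal grouping in which $S:=\{1,2,3\}$ is a node. We consider only groupings with this property. A *block* is a maximal subtree whose leaves all lie in $I$. Deleting the blocks leaves a *skeleton* on $S$, 4 and 5.

The McCormick bounds are 1-Lipschitz in each factor and $O(1)$-Lipschitz in the interval ends. A block $B$ changes the fiber and interval of its sibling by $O(w_B)$. Consequently $\mathrm{gap}(T)$ is $O(n)$-Lipschitz in $\ell$, and it is within $O(\varepsilon)$ of the gap of the skeleton at $\eta=0$.

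**The skeleton.** At $\eta=0$, the skeleton $((S,4),5)$ gives the hull, by Lemma 2(a). The hull satisfies $y\le x_5$. The other two skeletons allow $y=1$ at $x_1=\dots=x_4=0$ for every $x_5$, so they have larger volume. By compactness, the difference is bounded below for $\ell\in[\frac14,1]$. Hence an optimal grouping has skeleton $(A,5)$, where $A:=(S,4)$.

Write $t:=p_A^+$. In the skeleton, the McCormick inequalities give
$$1-t=\eta(1-u_4)+(u_4-p_S^+)_++\rho\,(p_S^--u_4)_+ .\tag{9}$$
For any node $V$ with $a_V\ge0$, equation (1) gives
$$U_{(A,V)}=a_V(2t-1)+\ell_V\big[p_V^+-(p_V^+-t)_+-(p_V^--t)_+\big].\tag{10}$$

Formula (9) with $\eta=0$ describes the attachment of any leaf on $[-1,1]$ to a node on $[-1,1]$. It changes the common distribution function $G(s)$ of $p^+$ and $1-p^-$ into $2\int_0^sG$. Starting from $G(s)=s$, we obtain
$$\mathbb P(p_S^+<s)=\mathbb P(1-p_S^-<s)=\tfrac23s^3\qquad(0\le s\le1).$$
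At $\eta=0$, one more step gives
$$\mathbb P(t<s)=\tfrac13s^4\quad(0\le s\le 1),\qquad \mathbb Et=\tfrac{14}{15},\qquad\mathbb Et^2=\tfrac89,\qquad\mathbb Et^3=\tfrac67 .\tag{11}$$

**First-order gains.** Each block is attached on one of five edges: above $S$, above 4, above $A$, above 5, or above the root of the skeleton.

By (1) and Lemma 3, attaching $B$ moves the fiber ends and the interval by $w_B$ times Lipschitz functions of their current values and of $q_B$, up to $O(w_B^2)$. So along one edge these changes add, with total error $O(\varepsilon^2)$.

The formulas at the two skeleton nodes change branch only where $u_4=p_S^\pm$ or $u_5=t$. The probability of being within $O(\varepsilon)$ of such a place is $O(\varepsilon)$, because $u_4$ and $u_5$ are uniform and independent of the values they are compared with. Linearizing costs $O(\varepsilon)$ on that event and $O(\varepsilon^2)$ off it. Hence
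$$\mathbb EU_T=\mathbb EU_{(A,5)}-\sum_Bw_B\Gamma(B)+O(\varepsilon^2).\tag{12}$$
Here $\Gamma(B)$ is the rate of decrease computed with $\eta=0$, with $B$ as the only block, and with the widths in $B$ scaled to zero. We now compute these rates, writing $p:=u_5$.

*Above $A$.* By (1), the block changes $U_A=2t-1$ at the rate $1-q_B-2(t-q_B)_+$. Its mean over $q_B$ is $\frac12-t^2+2\omega_B(t)$. By (10), the mean slope of $U_{(A,5)}$ in $U_A$ is $1-\ell t$. So (11) gives
$$\Gamma(B)\le\mathbb E\big[(1-\ell t)(t^2-\tfrac12)\big]=\tfrac7{18}-\tfrac{41}{105}\ell=:\Gamma_A .$$

*Above $S$ or 4.* At $\eta=0$, Lemma 2(b) moves the block above $A$ without loss. So again $\Gamma(B)\le\Gamma_A$.

*Above the root.* By (10), the normalized upper value at $(A,5)$ is $t'=t+\ell\xi$, where $\xi:=\frac12(1-p)-(t-p)_+$. Given $t$, the variable $\xi$ has mean $\frac14-\frac12t^2$ and second moment $\frac1{12}-\frac12t^2+\frac12t^3$. Hence
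$$\Gamma(B)=\Gamma_{\rm top}-2\,\mathbb E\omega_B(t'),\qquad \Gamma_{\rm top}:=\mathbb E[t'^2]-\tfrac12=\Gamma_A+\tfrac{17}{252}\ell^2 .$$
For fixed $p\ge\frac12$, the map $t\mapsto t'$ is 1-Lipschitz, and its image of $[\frac14,1]$ contains $[\frac12,\frac34]$. The density of $t$ is bounded below on $[\frac14,1)$. So Lemma 3 gives $\mathbb E\omega_B(t')=\Omega(\int_0^1\omega_B)$.

*Above 5.* By (3), the mean rates of change of the lower bound, of $p^+$ and of $p^-$ are
$$-a_5,\qquad \frac{a_5}\ell\big(\tfrac12-p\big)-\frac{p^2}2+\omega_B(p),\qquad \frac{a_5}\ell\big(\tfrac12-p\big)-p+\frac{p^2}2-\omega_B(p).$$
The derivative of (10) in $a_V$ has mean $\frac7{18}$. Given $p$, its derivatives in $p_V^+$ and $p_V^-$ have means $\ell(1-p^4/3)$ and $-\ell p^4/3$. Integrating over $p$ gives
$$\Gamma(B)=\Gamma_5-\ell\int_0^1\omega_B,\qquad \Gamma_5:=\big(\tfrac7{18}-\tfrac2{45}\big)a_5+\tfrac19\ell=\tfrac{31}{90}-\tfrac7{30}\ell .$$

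**The optimal groupings.** A block with at least two leaves has $w_B\int_0^1\omega_B\ge w_B'/24\ge\tau/24$. Also, $\Gamma_{\rm top}-\Gamma_A=\Omega(1)$. Compare a grouping with one that attaches all narrow variables singly on the better of the last two edges. A block that is not a leaf, or that lies on one of the first three edges, loses $\Omega(\tau)$ in (12). This exceeds the error $O(\tau^2K^2)$.

So an optimal grouping has the following form, which we call *type $J$*. A chain $V$ starts at leaf 5 and continues through a set $J\subseteq I$. Then $(A,V)$ is formed, and the leaves of $I\setminus J$ are attached one at a time.

The difference
$$\Gamma_{\rm top}-\Gamma_5=\tfrac2{45}-\tfrac{11}{70}\ell+\tfrac{17}{252}\ell^2$$
is negative at $\ell=1$ and positive at $\ell=\frac14$. Therefore
$$J=I\ \text{ when }\ell=1,\qquad J=\emptyset\ \text{ when }\ell=\tfrac14 .\tag{13}$$

**The law of $t$.** Return to $\eta>0$, and let $F(s):=\mathbb P(t<s)$. Conditioning on $v=1-u_4$ in (9) gives
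$$F(1-d)=\Big(1-\frac d\eta\Big)_++\frac23\int_0^{\min\{1,d/\eta\}}\Big[\big(1-d-(1-\eta)v\big)_+^3+\rho^{-3}\big((1-\eta)v-d\big)_+^3\Big]dv .$$
Evaluating the integral,
$$
\begin{aligned}
F(s)&=\frac{s^4+\rho^{-3}(s-\eta)_+^4}{6(1-\eta)}&&(0\le s\le1-\eta),\\
F(1-\eta\zeta)&=1-\zeta+\frac{(1-\eta\zeta)^4-(1-\zeta)^4+\rho\zeta^4}{6(1-\eta)}&&(0\le\zeta\le1).
\end{aligned}
$$
Let $F_0$ be the polynomial that agrees with $F$ on $[\eta,1-\eta]$. Then $F-F_0=O(\varepsilon^4)$ on $[0,\eta]$, while
$$(F-F_0)(1-\eta\zeta)=\Pi(\zeta)+O(\varepsilon),\qquad \Pi(\zeta):=\tfrac13(1-\zeta)(2+\zeta-2\zeta^2).\tag{14}$$

**The second-order term.** Let $T$ have type $J$. By Lemma 1, the mean of $U_T$ given $U_{(A,V)}=z$ is a polynomial $g(z)$ that is computable in polynomial time. By (1), $g'=1+O(\varepsilon)$ on $[-1,1]$.

The three branches of (10), for $t=s$ below, within and above $[p_V^-,p_V^+]$, are
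$$h_1=a_V(2s-1)+\ell_V(2s-p_V^-),\quad h_2=a_V(2s-1)+\ell_Vs,\quad h_3=a_V(2s-1)+\ell_Vp_V^+ .$$
Integration by parts gives
$$\mathbb EU_T=\mathbb E\,g(h_3(t))-\sum_\pm\mathbb E\int_0^{p_V^\pm}R_\pm(p_V^\pm,s)F(s)\,ds,\tag{15}$$
where $R_+:=\partial_s[g(h_2)-g(h_3)]$ and $R_-:=\partial_s[g(h_1)-g(h_2)]$. These are polynomials, and both equal $\ell+O(\varepsilon)$ on their ranges of integration.

Let $\mathcal E(T)$ be the right side of (15) with $F_0$ in place of $F$ in the two integrals. It involves only the moments of $t$, which are explicit, and the separate moments of $p_V^+$ and $p_V^-$, which Lemma 1 supplies. Hence $\mathcal E(T)$ is computable in polynomial time.

To estimate the remainder, put $Y_J:=\sum_{i\in J}c_i(1-u_i)$. Induction along $V$, using (1), gives
$$(1-\varepsilon)\sum_{i\in V}(1-x_i)\le1-U_V\le1-L_V\le\sum_{i\in V}(1-x_i).$$
So $1-p_V^\pm=(1+O(\varepsilon))(1-u_5+\tau Y_J/\ell)$. Integrating over $u_5$, we get for $0\le\zeta\le1$
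$$\mathbb P(p_V^\pm>1-\eta\zeta)=\frac\tau\ell\,\mathbb E(\theta\zeta-Y_J)_++O(\varepsilon^2).$$
Together with (14) and (15), this yields
$$\mathbb EU_T=\mathcal E(T)-\frac{2\tau^2}\ell H_J(\theta)+O(\varepsilon^3),\qquad H_J(\theta):=\int_0^\theta\Pi(z/\theta)\,\mathbb E(z-Y_J)_+\,dz .\tag{16}$$
The number $H_J(\theta)$ does not depend on $\ell$, on $\tau$, or on the order of the leaves.

**Bisection.** Start from (13), and bisect $[\frac14,1]$ using the oracle. Keep one endpoint at which the answer has type $I$ and one at which it does not. Stop when the endpoints are within $\varepsilon^3/n$.

We then have groupings $T_1$ of type $I$ and $T_2$ of some type $J\subsetneq I$, each optimal at one endpoint. By the Lipschitz bound, their gaps differ by $O(\varepsilon^3)$ at either endpoint. So (16) gives
$$H_I(\theta)-H_J(\theta)=\frac\ell{2\tau^2}\big(\mathcal E(T_1)-\mathcal E(T_2)\big)+O(\tau K^3).$$
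Begin with $I=I_0$, and repeat with $J$ in place of $I$ until the set is empty. There are at most $k:=|I_0|$ rounds, and $H_\emptyset(\theta)$ is explicit. We obtain $H_{I_0}(\theta)$ within $O(k\tau K^3)$, in time polynomial in the input size and $\log(1/\tau)$. We can therefore compute it to any polynomial number of bits.

**Counting.** For an integer $d$, let $N_d$ be the sum of $(-1)^{|X|}$ over the sets $X\subseteq I_0$ with $\sum_{i\in X}c_i=d$. Inclusion–exclusion gives
$$(k+1)!\prod_ic_i\cdot\mathbb E(z-Y_{I_0})_+=\sum_dN_d\,(z-d)_+^{k+1}.$$
Hence
$$(k+1)!\prod_ic_i\cdot\theta^3H_{I_0}(\theta)=\sum_{d\le\theta}N_dW_d(\theta),\qquad W_d(\theta):=\theta^3\int_d^\theta\Pi(z/\theta)(z-d)^{k+1}dz .$$
Each $W_d$ is a polynomial of degree at most $k+5$. It vanishes at $d$, and it is positive for $\theta>d$ because $\Pi>0$ on $[0,1)$.

Fix $2\le d<K$. On $[d-1,d]$, the left side is a single polynomial. Interpolate it from $k+6$ equally spaced points, and evaluate the interpolant at $d+1$. The true value at $d+1$ exceeds the result by exactly $N_dW_d(d+1)$. The interpolation weights and $W_d(d+1)$ are rationals of polynomial size, so polynomially many bits determine the integer $N_d$.

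Finally, take an instance of the #P-hard problem of counting subsets with a given positive sum $d_0$. Add to each of its integers a number $D$ larger than their total and than $d_0$. For the new integers, $(-1)^jN_{d_0+jD}$ is the number of original solutions of size $j$. Summing over $j$ completes the reduction. ∎

The instances with $\ell=1$ also show that, with mixed signs, an optimal grouping need not be a chain.

## 7 Outlook

We do not know the complexity of finding an optimal grouping on nonnegative boxes. A first question is whether some chain is always optimal there. If so, Lemma 1 would place the decision problem in NP. Theorem 4 uses exponentially small differences of volume, so it does not rule out good approximations.

We have not computed the constant $\delta$ in Theorem 2, nor tried to improve the fraction $1/100$ in Theorem 1. It would be useful to know whether sorting is optimal once every individual ratio $a_i/b_i$ exceeds a fixed constant below 1, and to find the least degree in which it fails.

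## References

[1] S. Cafieri, J. Lee, L. Liberti. On convex relaxations of quadrilinear terms. *J. Global Optim.* 47 (2010), 661–685.

[2] M. Dyer, A. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM J. Comput.* 17 (1988), 967–974.

[3] A. Khajavirad. On the strength of recursive McCormick relaxations for binary polynomial optimization. arXiv:2209.13034.

[4] J. Lee, W. D. Morris, Jr. Geometric comparison of combinatorial polytopes. *Discrete Appl. Math.* 55 (1994), 163–182.

[5] J. Lee, D. Skipper, E. Speakman. Algorithmic and modeling insights via volumetric comparison of polyhedral relaxations. *Math. Program.* 170 (2018), 121–140.

[6] J. Lee, D. Skipper, E. Speakman. On the convex hull of the graph of a simple monomial. arXiv:2605.01493.

[7] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer (1983), 235–257.

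[8] J. Luedtke, M. Namazifar, J. Linderoth. Some results on the strength of relaxations of multilinear functions. *Math. Program.* 136 (2012), 325–351.

[9] L. Makhoul, E. Speakman. Volume formulae for the convex hull of the graph of a trilinear monomial: a complete characterization for general box domains. arXiv:2512.13964.

[10] G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Math. Program.* 10 (1976), 147–175.

[11] F. Proschan. Peakedness of distributions of convex combinations. *Ann. Math. Statist.* 36 (1965), 1703–1706.

[12] A. U. Raghunathan, C. Cardonha, D. Bergman, C. J. Nohra. Recursive McCormick linearization of multilinear programs. arXiv:2207.08955.

[13] H. S. Ryoo, N. V. Sahinidis. Analysis of bounds for multilinear functions. *J. Global Optim.* 19 (2001), 403–424.

[14] E. Schutte, M. Walter. Relaxation strength for multilinear optimization: McCormick strikes back. arXiv:2311.08570.

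[15] E. Speakman, J. Lee. Quantifying double McCormick. *Math. Oper. Res.* 42 (2017), 1230–1253. Numbering as in arXiv:1508.02966.

[16] E. Speakman, H. Yu, J. Lee. Experimental validation of volume-based comparison for double-McCormick relaxations. In *CPAIOR 2017*, Springer, 229–243.
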